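# Mixture Decomposition of Distributions with Prescribed Mixture Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study representations $p=\sum_{i=1}^m\alpha_if_i$ of distributions on a finite set, with the $f_i$ in the closure of an exponential family. We ask how many of the weights $\alpha_i$ have to be adjustable if every $p$ is to be represented. When the closure contains all point measures, the least possible dimension of the set of weight vectors is the independence number of the graph of the marginal polytope, minus one. For independent components on $\{0,1\}^N$, a closed exponential family of weights suffices if and only if its dimension is at least $2^{N-1}-1$.

Components with interactions up to a fixed order $k\ge2$ form a family of dimension $d\sim\binom Nk$, and they need no adjustable weights. Given $\varepsilon>0$ and $N$ large, any weight vector with entries at most $(1-\varepsilon)d/2^N$ can be prescribed. In particular, $(1+o(1))2^N/d$ components with equal weights represent every distribution. Fewer than $2^N/(d+1)$ components, even with free weights, already miss some distribution with interactions of order $k+1$.

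## 1 Introduction

A mixture model has two kinds of parameters: those of the components, and the mixture weights, which give the distribution of a hidden variable. Results on representational power usually let both kinds vary freely. In this paper we ask what the weights contribute.

Let $\mathcal E^k$ be the exponential family on $\{0,1\}^N$ with interactions of order at most $k$, and let $\mathcal M^k_m$ be the set of mixtures of $m$ elements of its closure. Montúfar (2010) showed that $\mathcal M^1_m$ contains every distribution exactly when $m\ge2^{N-1}$. For $k\ge2$, the best published sufficient condition known to us is

$$m\ \ge\ 2^{N-(k+1)}\Big(1+\frac1{2^k-1}\Big),\tag{1}$$

due to Montúfar (2013). Both constructions divide the sample space into S-sets, on which a component can be chosen arbitrarily. The weights are the probabilities of these sets, and so they depend on the target.

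Montúfar (2010) also introduced the models ${}^n\mathcal M^k_m$, in which $m=2^h$ and the weight vector lies in $\overline{\mathcal E^n}$ on $\{0,1\}^h$, and asked when

$${}^n\mathcal M^k_m\supseteq\overline{\mathcal E^l}.$$

Referring to Montúfar & Ay (2011), he recorded that $m=2^{2^{N-1}}$ gives all distributions for $n=k=1$, and left the optimality of this number open.

We start from a more basic question, which seems not to have been asked. How many weights have to be adjustable at all? If the answer is none, which weights can be prescribed, and how many extra components does this cost?

A small example shows what is involved. If $t\delta_{00}+(1-t)\delta_{11}$ is a mixture of independent distributions, then every component of positive weight is $\delta_{00}$ or $\delta_{11}$. Thus $t$ is a sum of weights, and no fixed weight vector works for all $t$. With pair interactions, on the other hand, any two points form an S-set. The alias method of Walker (1977) writes every distribution on $M$ points as an equal-weight mixture of $M$ distributions on at most two points each. So $2^N$ equal weights suffice.

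Theorem 7 explains both observations: the number of adjustable weights is determined by the graph of the marginal polytope. Theorem 9 finds the exact threshold at which ${}^n\mathcal M^1_m$ contains every distribution, for each $n$. Our main result, Theorem 11, shows that for fixed $k\ge2$ and $N\to\infty$, prescribing the weights costs asymptotically nothing. For example, $(2+o(1))2^N/N^2$ pair interaction components with equal weights suffice, where (1) asks for $2^N/6$ with free weights.

The idea of the main proof is to replace the partition of the sample space by an ordering. We lay out the mass of $p$ along an interval so that every short stretch is supported on an S-set, and then cut at the prescribed weights.

Prescribed weights have been studied in convex geometry by Dobbins (2015) and Dobbins & Frick (2018), who write a point of a polytope as a prescribed combination of points in low-dimensional faces. For a marginal polytope this reproduces the expectation parameters of $p$. Here all of $p$ has to be reproduced.

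## 2 Preparations

Let $\mathcal X$ be a finite set and $V\subseteq\mathbf R^{\mathcal X}$ a linear space containing the constants. The *exponential family* $\mathcal E$ of $V$ consists of the distributions proportional to $e^g$, $g\in V$. Its dimension is $d=\dim V-1$. Complete the function $1$ to a basis of $V$, and let $A_x\in\mathbf R^d$ list the values at $x$ of the other basis functions. The *marginal polytope* $Q=\operatorname{conv}\{A_x\}$ has dimension $d$.

For $\mathcal X=\{0,1\}^N$, let $\Delta\subseteq2^{[N]}$ contain all singletons and be closed under taking subsets. The monomials $\prod_{i\in\lambda}x_i$, $\lambda\in\Delta$, define the *hierarchical model* $\mathcal E_\Delta$. The two-element sets in $\Delta$ are the edges of its *interaction graph*. The family $\mathcal E^k$ belongs to the space $V_k$ of polynomials of degree at most $k$, and has dimension $\sum_{j=1}^k\binom Nj$.

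We write $\oplus$ for addition modulo 2, $\operatorname{dist}$ for the Hamming distance, and $|\nu|$ for the total mass of a nonnegative function $\nu$. The image of a distribution $\omega$ under a map $\phi$ is $\phi_*\omega$.

**Definition 1. (Facial sets and S-sets)** A set $Y\subseteq\mathcal X$ is *facial* if it is the zero set of a nonnegative function in $V$. It is an *S-set* if $\overline{\mathcal E}$ contains every distribution with support contained in $Y$.

Facial sets correspond to the faces of $Q$. Subsets of S-sets are S-sets. We use two known results.

**Proposition 2. (Closures; Brown 1986, Geiger et al. 2006)** *The map $f\mapsto\sum_xf(x)A_x$ is a homeomorphism from $\overline{\mathcal E}$ onto $Q$. The support of any $f\in\overline{\mathcal E}$ is facial, and on this support $\ln f$ agrees with an element of $V$.*

In particular, $\overline{\mathcal E}$ has Hausdorff dimension $d$.

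**Proposition 3. (S-sets; Montúfar 2010, 2013, Lemma 7)** *A nonempty set $Y$ is an S-set if and only if it is facial and every function on $Y$ extends to an element of $V$.*

Hence an S-set has at most $d+1$ elements. If $\overline{\mathcal E}$ contains all point measures, the $A_x$ are distinct vertices of $Q$. We then regard the graph of $Q$ as a graph on $\mathcal X$. Its edges are the two-element S-sets.

**Lemma 4. (Pairs)** *Two distinct points $y,y'$ form an S-set of $\mathcal E_\Delta$ if and only if the set $D$ of coordinates in which they differ is connected in the interaction graph. In particular, all pairs are S-sets of $\mathcal E^k$ for $k\ge2$.*

This is the familiar adjacency criterion for cut polytopes (Barahona & Mahjoub 1986).

*Proof of Lemma 4.* Each $z_i=x_i\oplus y_i$ is an affine function of $x$. If $D$ is connected, then $\{y,y'\}$ is the zero set of $\sum_{i\notin D}z_i+\sum(z_i-z_j)^2$, where the second sum runs over the edges inside $D$. Proposition 3 applies.

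Otherwise, split $D$ into two nonempty parts with no edge between them. Let $y_1,y_2$ arise from $y$ by flipping one part each. Then $g(y)+g(y')=g(y_1)+g(y_2)$ for all $g\in V$, so $\{y,y'\}$ is not facial. □

**Definition 5. (Universal weights)** A set $\mathcal W$ of probability vectors of length $m$ is *universal* for $\mathcal E$ if every distribution on $\mathcal X$ equals $\sum_{i=1}^m\alpha_if_i$ for some $\alpha\in\mathcal W$ and $f_i\in\overline{\mathcal E}$. A vector $\alpha$ is universal if $\{\alpha\}$ is.

## 3 Decompositions with Constrained Weights

We begin with two results on general exponential families. The first says that all parameters of a family of weights can be put to use.

**Lemma 6. (Coarse graining onto a simplex)** *Let $\mathcal F$ be an exponential family on a finite set $\mathcal H$, and let $0\le e\le\dim\mathcal F$. There is a map $\phi:\mathcal H\to\{0,\dots,e\}$ such that every distribution on $\{0,\dots,e\}$ equals $\phi_*\omega$ for some $\omega\in\overline{\mathcal F}$.*

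For the independence model this is stick breaking: $\phi$ records the position of the last 1.

*Proof of Lemma 6.* Since values of $\phi$ can be merged, we may assume $e=\dim\mathcal F\ge1$. Choose faces $F_0\subset\dots\subset F_e=Q$ of the marginal polytope of $\mathcal F$, with $\dim F_j=j$. Put $\phi(y)=\min\{j:A_y\in F_j\}$.

For $v\in Q$, let $\omega_v\in\overline{\mathcal F}$ have mean $v$, and put $\Phi(v)=\phi_*\omega_v$. This map is continuous. Let $\Sigma_j$ be the simplex of distributions on $\{0,\dots,j\}$. A distribution has its mean in a face exactly when it is concentrated on that face. Therefore $\Phi^{-1}(\Sigma_j)=F_j$.

Suppose that $v$ lies in a face $G\subseteq F_j$ and that $\Phi(v)$ lies in the relative interior of $\Sigma_j$. Then $G$ meets $F_0$ and each $F_i\setminus F_{i-1}$ with $1\le i\le j$. The nonempty faces $G\cap F_0,\dots,G\cap F_j$ increase strictly, which forces $G=F_j$. So $\Phi$ is a map of pairs

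$$(F_j,\partial F_j)\to(\Sigma_j,\partial\Sigma_j).$$

We claim that its degree is $\pm1$. For $j=1$ it maps the two endpoints to different endpoints. For $j\ge2$ its degree is that of the boundary map, which we compute at a relatively interior point of $\Sigma_{j-1}$. All preimages of this point lie in the relative interior of $F_{j-1}$. Hence the degree agrees up to sign with the one for $j-1$. A map of nonzero degree is onto, and the case $j=e$ gives the lemma. □

**Theorem 7. (The number of adjustable weights)** *Suppose that $\overline{\mathcal E}$ contains all point measures, and let $\iota$ be the independence number of the graph of its marginal polytope. The least Hausdorff dimension of a universal set of weight vectors, over all lengths $m$, is $\iota-1$.*

*Proof of Theorem 7.* Let $Z$ be an independent set of size $\iota$, and let $p=\sum\alpha_if_i$ be supported in $Z$. A component of positive weight has a facial support inside $Z$. Every face with two or more vertices contains an edge, so this component is a point measure. Thus $p=\phi_*\alpha$ for some $\phi:[m]\to Z$. If $\mathcal W$ is universal, finitely many linear images of $\mathcal W$ therefore cover the simplex on $Z$. This gives $\dim\mathcal W\ge\iota-1$.

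For the converse, let $\mathcal F$ be any exponential family of dimension $\iota-1$ on a set $\mathcal H$, and put $K=|\mathcal X|^2$. We show that the vectors

$$\alpha(y,r)=\omega(y)/K,\qquad (y,r)\in\mathcal H\times[K],\quad\omega\in\overline{\mathcal F},$$

form a universal set.

Given $p$, partition $\mathcal X$ into stars. At each step take a most probable unassigned point as the center, and all its unassigned neighbors as leaves. The centers are independent, so there are at most $\iota$ stars.

Let $p_j$ be $p$ conditioned on a star of positive probability with $t$ leaves. If $t\ge1$, split the mass of the center into $t$ equal portions, each at least $1/(t(t+1))\ge1/K$. Lay out $p_j$ on $[0,1]$, alternating leaves and portions of the center. An interval of length $1/K$ overlaps at most one leaf in positive length. Cutting into $K$ equal intervals gives $p_j=\frac1K\sum_rf_{j,r}$, with each $f_{j,r}$ supported in an edge and hence in $\overline{\mathcal E}$. For $t=0$ such a representation is trivial.

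Lemma 6 provides $\phi$ and $\omega$ such that $\phi_*\omega$ lists the probabilities of the stars, padded with zeros. Then $p=\sum_{y,r}\alpha(y,r)f_{\phi(y),r}$, where components of weight zero are arbitrary. □

**Corollary 8.**

- *A binary hierarchical model has a universal weight vector if and only if its interaction graph is complete.*
- *For binary Markov chains of length $N$, that is, the hierarchical model of a path, the least dimension of a universal set of weights is $A_2(N,3)-1$. Here $A_2(N,3)$ is the largest size of a binary code of length $N$ and minimum distance at least three.*

*Proof.* By Lemma 4, $\iota=1$ exactly when the interaction graph is complete. In that case the construction above gives a single vector. For the path, two points are adjacent when they differ on an interval. The linear bijection $x\mapsto(x_1,x_1\oplus x_2,\dots,x_{N-1}\oplus x_N)$ takes the indicators of intervals onto the vectors of Hamming weight one or two. □

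### Components from the independence model

**Theorem 9. (Weights for independent components)** *The closure of an exponential family $\mathcal F$ is universal for $\mathcal E^1$ on $\{0,1\}^N$ if and only if $\dim\mathcal F\ge2^{N-1}-1$. In particular, ${}^n\mathcal M^1_{2^h}$ contains every distribution if and only if*

$$\sum_{j=1}^n\binom hj\ \ge\ 2^{N-1}-1.$$

For $n=1$ the least number of components is $2^{2^{N-1}-1}$. So the doubly exponential bound in Montúfar (2010) exceeds the optimum by exactly a factor of two.

*Proof of Theorem 9.* The graph of the cube has independence number $2^{N-1}$, so Theorem 7 gives necessity. For sufficiency, partition the cube into $2^{N-1}$ edges. By Lemma 6, choose $\phi$ and $\omega$ so that $\phi_*\omega$ lists their probabilities under $p$. Let $f_y$ be $p$ conditioned on the edge $\phi(y)$, or arbitrary if that edge has probability zero. Then $p=\sum_y\omega(y)f_y$. □

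For targets of fixed interaction order, polynomially many hidden bits are enough.

**Proposition 10. (Targets of bounded order)** *Let $2\le l\le N$ and $d=\dim\mathcal E^l$. The least $h$ with ${}^1\mathcal M^1_{2^h}\supseteq\overline{\mathcal E^l}$ is at least $\binom Nl-1$ and at most $O(Nd^2\log d)$.*

*Proof of Proposition 10.* The vectors with exactly $l$ ones are the zero set of $(\sum x_i-l)^2$, and the monomials of degree $l$ interpolate on them. They form an S-set of $\mathcal E^l$ which is independent in the cube. The first argument in the proof of Theorem 7 gives the lower bound.

For the upper bound we obtain $p$ as a function of independent bits, which amounts to using point measures as components. The mixture model is compact, so we may assume $p\in\mathcal E^l$. Use the monomials as statistics, let $x^*$ maximize $p$, and put $v_x=A_x-A_{x^*}\in\{0,\pm1\}^d$. Then

$$p(x)=p(x^*)e^{-\langle\theta,v_x\rangle},$$

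where $\theta$ lies in the pointed cone defined by $\langle\theta,v_x\rangle\ge0$ for all $x$.

By Carathéodory's theorem, $\theta$ is a nonnegative combination of at most $d$ extreme rays $\theta_j$. Each can be scaled so that $\langle\theta_j,v\rangle=\pm\det(v_{x_1},\dots,v_{x_{d-1}},v)$ for suitable points $x_i$. Then all $\langle\theta_j,v_x\rangle$ are integers in $[0,d!]$. Expanding them in binary gives $J=O(d^2\log d)$ numbers $w_i\in(0,1]$ and sets $I(x)\subseteq[J]$ with $p(x)=\prod_{i\in I(x)}w_i$.

Put $B=2N+\lceil\log_2J\rceil=O(N)$, and round each $w_i$ up to the next multiple $\tilde w_i$ of $2^{-B}$. The number $\tilde p(x)=\prod_{i\in I(x)}\tilde w_i$ is a multiple of $2^{-JB}$ and is at most $p(x)+J2^{-B}$. Since $p(x^*)\ge2^{-N}$, we have $\sum_{x\ne x^*}\tilde p(x)\le1$.

Thus $JB$ fair bits can propose each $x\ne x^*$ with probability $\tilde p(x)$. Take $J$ further bits with success probabilities $w_i/\tilde w_i$. Output the proposal $x$ if all bits in $I(x)$ succeed, and output $x^*$ in every other case. The output has distribution $p$. □

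### Components with interactions

From now on $k\ge2$ and $d=\dim\mathcal E^k$.

**Theorem 11. (Small weights are universal)** *Fix $k\ge2$ and $0<\varepsilon<1$. For all $N\ge N_0(k,\varepsilon)$, every probability vector $\alpha$, of any length, with*

$$\max_i\alpha_i\le(1-\varepsilon)\frac d{2^N}$$

*is universal for $\mathcal E^k$.*

**Theorem 12. (Necessary conditions)** *Let $2\le k<N$.*

1. *If $\mathcal M^k_m\supseteq\mathcal E^{k+1}$, then $m\ge2^N/(d+1)$.*
2. *If $\alpha$ is universal for $\mathcal E^k$, then $\max_i\alpha_i\le3d\log_2d\,/\,2^N$.*

Applied to equal weights, the first item shows that $1-\varepsilon$ cannot be replaced by $1+\varepsilon$ in Theorem 11. By the second, the largest weight alone decides universality up to a factor $O(\log d)$. Theorem 11 and the first item together give the following.

**Corollary 13.** *For fixed $k\ge2$ and $N\to\infty$, each of these numbers is $(1+o(1))\,2^N/\binom Nk$:*

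- *the least $m$ for which $(1/m,\dots,1/m)$ is universal for $\mathcal E^k$;*
- *the least $m$ for which $\mathcal M^k_m\supseteq\mathcal E^l$, for any $k<l\le N$.*

*Proof of Theorem 12.* 1. If $|Y|>d+1$, then $V_{k+1}|_Y\ne V_k|_Y$. Otherwise $V_k|_Y$ would be closed under multiplication by the coordinates and would equal $\mathbf R^Y$, whose dimension is too large.

Finitely many proper subspaces do not cover $V_{k+1}$. So there is $\psi\in V_{k+1}$ with $\psi|_Y\notin V_k|_Y$ whenever $|Y|>d+1$. Scale $\psi$ so that, for each such $Y$, its distance from $V_k|_Y$ in the maximum norm exceeds $N$.

Let $p\propto e^\psi$, and suppose $p=\sum_{i=1}^m\alpha_if_i$ with $m\le2^N$. The sets $Y_i=\{x:\alpha_if_i(x)\ge p(x)/m\}$ cover $\mathcal X$. On $Y_i$ the function $\ln(\alpha_if_i)$ belongs to $V_k|_{Y_i}$ and is within $\ln m<N$ of $\ln p$. Hence $|Y_i|\le d+1$, which proves the claim.

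2. We count faces by a volume argument for 0/1-polytopes due to Bárány, see Ziegler (2000). With monomial statistics, $Q\subseteq[0,1]^d$ has integer vertices. A triangulation using these vertices has at most $d!$ maximal simplices. Each face of $Q$ is affinely spanned by a simplex of the triangulation. As $d\ge6$, there are at most $2^{d+1}d!\le2d^d$ facial sets.

Put $s=d\log_2d+3$. A uniformly random set $Z\subseteq\mathcal X$ contains a facial set of size at least $s$ with probability at most $2d^d2^{-s}=1/4$. It has at least $2^{N-1}$ elements with probability at least $1/2$. So some $Z$ with at least $2^{N-1}$ elements contains no such facial set. In any representation of the uniform distribution $p$ on $Z$,

$$\alpha_i\le p(\operatorname{supp}f_i)\le s/2^{N-1}\le3d\log_2d\,/\,2^N$$

for every $i$ with $\alpha_i>0$. □

For Theorem 11 we make precise the ordering described in the introduction.

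**Definition 14. (Necklaces)** A *bead* is a pair $(Y,\nu)$, where $\nu\ge0$ is a function supported in $Y\subseteq\mathcal X$. Its mass is $|\nu|$. A sequence of beads $(Y_j,\nu_j)$ is a *necklace of width $w$* for a function $\mu\ge0$ if

- the $Y_j$ cover $\mathcal X$ and $\sum_j\nu_j\le\mu$;
- $Y_i\cup\dots\cup Y_j$ is an S-set of $\mathcal E^k$ whenever $i\le j$ and $\sum_{i<t<j}|\nu_t|<w$.

We call a range $i,\dots,j$ as in the second condition *short*. A necklace remains one when $w$ is decreased or $\mu$ is increased.

**Lemma 15. (Existence of necklaces)** *Fix $k\ge2$ and $0<\varepsilon<1$. For large $N$, every distribution on $\{0,1\}^N$ has a necklace of width $(1-\varepsilon)d/2^N$.*

The Appendix contains the proof.

*Proof of Theorem 11.* Take a necklace for $p$ of width $w=(1-\varepsilon)d/2^N$. Add the unused mass at each point $x$ to a bead whose set contains $x$. This creates no new short ranges, and now $\sum\nu_j=p$.

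Divide $[0,1]$ into consecutive intervals $J_j$ of lengths $|\nu_j|$, and also into consecutive intervals $I_i$ of lengths $\alpha_i$. For $\alpha_i>0$ put

$$f_i=\frac1{\alpha_i}\sum_{j:\,|\nu_j|>0}\frac{|I_i\cap J_j|}{|J_j|}\,\nu_j.$$

These are distributions, and $\sum\alpha_if_i=p$. The beads strictly between the first and the last contributor to $f_i$ have total mass less than $\alpha_i\le w$. So $f_i$ is supported in an S-set. □

## 4 Concluding Remarks

The results describe the role of the weights as follows.

- When all point measures are available as components, the number of adjustable weights needed depends only on the graph of the marginal polytope (Theorem 7).
- For independent binary components, only the dimension of an exponential family of weights matters for universality (Theorem 9).
- For fixed $k\ge2$, representing everything with equal weights takes asymptotically as many components as representing $\mathcal E^{k+1}$ with free weights (Corollary 13).

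Some questions remain open.

- Can the factor $\log_2d$ in Theorem 12 be removed?
- Our construction needs $k$ fixed and $N$ large. What happens when $k$ grows with $N$?
- The bounds in Proposition 10 differ polynomially. What is the correct order of $h$?

## Appendix

We prove Lemma 15. Throughout, $k\ge2$ is fixed, S-sets refer to $\mathcal E^k$, and the terms $o(1)$ are uniform in the distributions considered. We first treat distributions without very large values, and then use the large values to fill up regions of small mass.

**Lemma 16. (Adding a point)** *If an S-set $Y$ lies in a subcube that does not contain $z$, then $Y\cup\{z\}$ is an S-set.*

*Proof of Lemma 16.* By symmetry assume that $x_i=0$ on $Y$ and $z_i=1$. Let $g\in V_k$ be nonnegative with zero set $Y$. For $K>\max g$, the polynomial

$$g(x)-g(z)x_i+Kx_i\operatorname{dist}(x,z)$$

belongs to $V_k$, is nonnegative, and has zero set $Y\cup\{z\}$. Adding a multiple of $x_i$ adjusts an interpolating polynomial at $z$ without changing it on $Y$. □

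**Lemma 17. (A nearly uniform marginal)** *Let $C$ be fixed and $s=O(\log N)$. Every distribution $\mu\le N^C2^{-N}$ has a marginal on $s$ coordinates at $\ell_1$-distance $o(1)$ from uniform.*

*Proof of Lemma 17.* The Kullback–Leibler divergence of $\mu$ from the uniform distribution is at most $C\ln N$. Take $\lfloor N/s\rfloor$ disjoint sets of $s$ coordinates. By subadditivity of entropy, the divergences of their marginals sum to at most $C\ln N$. One of them is $o(1)$, and Pinsker's inequality applies. □

Next we construct large S-sets from pieces whose positions can be chosen almost independently. Suppose that the following disjoint sets of coordinates are given. They need not exhaust $[N]$.

- *Blocks* $B_1,\dots,B_b$, each with $L=2^r$ coordinates labelled by $\{0,1\}^r$. The $R=\binom bk$ subsets $a\subseteq[b]$ of size $k$ are called *types*.
- For each type $a$, a *register* $T_a$ of $kr$ coordinates. Its content is read as $k$ labels, naming one coordinate $\tau_\beta\in B_\beta$ for each $\beta\in a$.
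- For each type $a$, one *flag* coordinate $x_a$. The flags form a vector in $\{0,1\}^R$, whose unit vectors we denote by $e_a$.

The *piece* of type $a$ with center $c\in\{0,1\}^{[N]\setminus T_a}$ has one point for each content of $T_a$. Outside $T_a$, this point equals $c$ with the $k$ named coordinates flipped. A piece has $L^k$ points and a constant flag vector. The pieces of any one type partition $\mathcal X$.

Encoding such rules in faces of the pair interaction polytope is a known technique, see Fiorini et al. (2015). Interpolation on Hamming balls, which the last step below adapts, underlies the dimension results of Montúfar & Morton (2017).

**Lemma 18. (Joining pieces)** *For each type $a$, let $P_a$ be a piece of type $a$ with center $c^a$. Suppose there are a type $a_0$ and a vector $\gamma\in\{0,1\}^R$ such that the flag vector of each $P_a$ agrees with $\gamma\oplus e_a$ outside position $a_0$. Then $Y=\bigcup_aP_a$ is an S-set.*

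*Proof of Lemma 18.* Define affine functions $\lambda_a=x_a\oplus\gamma_a$ for $a\ne a_0$, and $\lambda_{a_0}=1-\sum_{a\ne a_0}\lambda_a$. On $P_a$ we have $\lambda_a=1$, and all other $\lambda_{a'}$ vanish. We cut out $Y$ by three quadratic polynomials.

Let $g_1$ be the sum of $\lambda_a\lambda_{a'}$ over all pairs of distinct types other than $a_0$. It is nonnegative. On its zero set $X_1$, exactly one of the $\lambda_a$ equals 1 and the others vanish.

On $X_1$ the polynomial

$$g_2=\sum_a\lambda_a\sum_{a'\ne a}\ \sum_{i\in T_{a'}}(x_i\oplus c^a_i)$$

is nonnegative. Let $X_2\supseteq Y$ be its zero set in $X_1$. On $X_2$ we have

$$\lambda_ax_i=x_i-\sum_{a'\ne a}\lambda_{a'}c^{a'}_i\qquad\text{for }i\in T_a.\tag{2}$$

For a type $a$, put $z_j=x_j\oplus c^a_j$ for $j\notin T_a$, and

$$\pi_a=\sum_{\beta\in a}\Big(1+\sum_{j\in B_\beta}z_j\big(2\operatorname{dist}(j,\tau_\beta)-1\big)\Big)+\sum_{j\notin T_a\cup\bigcup_{\beta\in a}B_\beta}z_j.$$

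Here the distance is taken between labels, so it is an affine function of the coordinates in $T_a$. In the term for $\beta$, the coefficient of $z_j$ is $-1$ for $j=\tau_\beta$ and at least 1 otherwise. Hence $\pi_a\ge0$, with zero set $P_a$.

Every quadratic monomial of $\pi_a$ contains a variable from $T_a$. By (2), the cubic polynomial $\sum_a\lambda_a\pi_a$ agrees on $X_2$ with a quadratic polynomial $g_3$. On $X_2$ it is nonnegative with zero set $Y$. Choose $K_2$ large and then $K_1$ large. Then $g_3+K_2g_2+K_1g_1$ is nonnegative on $\mathcal X$ with zero set $Y$, so $Y$ is facial.

For a block coordinate $j$, put $\zeta_j=x_j-\sum_a\lambda_ac^a_j$. At $y\in Y$, this affine function is nonzero exactly when $j$ belongs to the set $S(y)$ of the $k$ flipped coordinates. The set $S(y)$ determines the type and the register content, and hence determines $y$. Thus $\prod_{j\in S(y)}\zeta_j\in V_k$ is nonzero at $y$ and zero on the rest of $Y$. Proposition 3 applies. □

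**Lemma 19. (Necklaces without large values)** *Fix $C$ and $0<\varepsilon<1$. For large $N$, every nonzero $\mu\ge0$ with $\max\mu\le N^C2^{-N}|\mu|$ has a necklace of width $(1-\varepsilon)|\mu|\binom Nk2^{-N}$.*

*Proof of Lemma 19.* Assume $|\mu|=1$ and put $\eta=\varepsilon/7$.

1. *Coordinates.* Choose $b_0>k$ such that all $b\ge b_0$ satisfy

$$\binom bk\ge\frac3{\eta^2},\qquad\Big(\frac{b-k}{b+2}\Big)^k\ge1-\eta.$$

Let $L=2^r$ be the largest power of two not exceeding $N/(b_0+1)$, and let $b=\lfloor N/L\rfloor-1$. Then $b_0\le b\le2b_0$, so $R$ is bounded. Since $N<(b+2)L$,

$$RL^k\ge\frac{((b-k)L)^k}{k!}\ge(1-\eta)\binom Nk.\tag{3}$$

Put $\rho=\lceil\log_2(R/\eta)\rceil$. By Lemma 17, choose $R$ flags and $\rho$ further coordinates, called *selectors*, whose joint marginal is within $o(1)$ of uniform. Choose the blocks and registers among the other coordinates. This is possible because $N-bL\ge L$ grows linearly, while flags, selectors and registers need only $O(\log N)$ coordinates.

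2. *Cells.* Partition $\{0,1\}^\rho$ into $R$ sets $U_a$ whose sizes differ by at most one. The *cell* $(\gamma,a)$ consists of the points with flag vector $\gamma\oplus e_a$ and selectors in $U_a$. The cells partition $\mathcal X$, and cell $(\gamma,a)$ is a union of pieces of type $a$.

Put $q=2^{-R}/R$. Each cell contains a fraction between $(1-\eta)q$ and $(1+\eta)q$ of all points. For large $N$ its mass is therefore at least $(1-2\eta)q$. Decrease $\mu$ so that every cell has exactly this mass.

3. *Beads.* Put $\sigma=L^k2^{-N}$. Turn each piece $P$ of a cell into $1+\lfloor\eta\mu(P)/\sigma\rfloor$ beads with set $P$, sharing $\mu|_P$ equally. Every bead has mass at most $\sigma/\eta$. A cell has at most $(1+\eta)q/\sigma$ pieces, so it yields at most

$$M=\lfloor(1+2\eta)q/\sigma\rfloor$$

beads. Repeat pieces with mass zero until it yields exactly $M$. The mean bead mass in every cell is then

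$$\bar\sigma=(1-2\eta)q/M\ge(1-4\eta)\sigma.$$

4. *Rows.* Fix an order of the types. For each $\gamma$, arrange the beads of the cells $(\gamma,a)$ in $M$ rows, each containing one bead of every type in that order. Fill in one type at a time, giving lighter beads to the rows that are so far heavier. This is a standard balancing rule, compare Coffman & Yannakakis (1984).

At every stage, any two row sums differ by at most $\sigma/\eta$. Indeed, their previous difference and the difference of the two new beads have opposite signs, and both are bounded by $\sigma/\eta$. So the first $t$ beads of any row have total mass within $\sigma/\eta$ of the mean $t\bar\sigma$.

5. *The necklace.* Concatenate all rows, running through the vectors $\gamma$ in Gray code order, so that consecutive vectors differ in one position. Any $R$ consecutive beads contain each type once and belong to at most two consecutive vectors $\gamma$. By Lemma 18, the union of their sets is an S-set.

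Any $R-1$ consecutive beads lie in at most two rows. Their mass is a signed sum of at most three initial row sums, and is therefore at least

$$(R-1)\bar\sigma-\frac{3\sigma}\eta\ \ge\ (1-6\eta)R\sigma\ \ge\ (1-\varepsilon)\binom Nk2^{-N}.$$

Here we used $R\ge3/\eta^2$ and (3). So a short range has at most $R$ beads, and its union is an S-set. □

*Proof of Lemma 15.* Put

$$w=(1-\varepsilon)d2^{-N},\qquad H=N^{k+1}2^{-N},\qquad p'=\min\{p,H\},\qquad\theta=1-|p'|.$$

Recall that $d\sim\binom Nk$. If $\theta\le\varepsilon/2$, apply Lemma 19 to $p'$ with $C=k+2$ and error $\varepsilon/4$. For large $N$ the resulting width is at least $w$, and we are done.

Assume now that $\theta>\varepsilon/2$. Call $z$ *heavy* if $p(z)>H$, and give it a *reserve* $p(z)-H$. There are at most $1/H$ heavy points, and their total reserve is $\theta$.

1. *Subcubes.* Put $s=\lceil(k+1)\log_2N\rceil$, and apply Lemma 17 to the distribution $\tilde p=p'+\theta2^{-N}$. Fixing the $s$ chosen coordinates divides $\mathcal X$ into $2^s$ subcubes $D$. Define their deficits by

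$$\kappa_D=\max\{0,\ (1-\varepsilon/2)2^{-s}-p'(D)\}.$$

Since $\kappa_D\le(\theta-\varepsilon/2)2^{-s}+|\tilde p(D)-2^{-s}|$, we have

$$\sum_D\kappa_D\le\theta-\varepsilon/2+o(1).\tag{4}$$

On $D$ consider $\mu_D=p'|_D+\kappa_D2^{s-N}$. Its mass is at least $(1-\varepsilon/2)2^{-s}$, and its values are at most $2H$. Apply Lemma 19 in dimension $N-s$, again with $C=k+2$ and error $\varepsilon/4$. This gives a necklace $(Y_j,\nu_j)$ on $D$ of width $w$. Its S-sets are also S-sets in $\mathcal X$: add the distance to $D$, which is affine, to their defining polynomials.

Put $\nu'_j=\nu_jp'/\mu_D$, with $0/0=0$, and call $t_j=|\nu_j|-|\nu_j'|$ the *debt* of the bead. Then $\sum_j\nu'_j\le p'|_D$ and $\sum_jt_j\le\kappa_D$. Also $\nu_j-\nu'_j\le2^{-N}$ pointwise, and $|Y_j|\le d+1$. Hence both $t_j$ and $w$ are at most $u=(d+1)2^{-N}$. Note that

$$u\,(2^s+1/H+2^{N-s})=o(1).\tag{5}$$

2. *Segments.* We pay the debts from the reserves. Call a heavy point *usable* while its remaining reserve is at least $3u$. A bead $(\{z\},w\delta_z)$ is called a *buffer*.

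To treat a subcube $D$, choose a usable $z\notin D$. Form a *segment* consisting of a buffer at $z$, a run of the next unused beads of $D$, and another buffer at $z$. Within the run, replace each bead by

$$(Y_j\cup\{z\},\ \nu'_j+t_j\delta_z).$$

Charge both buffers and the debts to the reserve of $z$, and take the longest run that it can afford. This run is nonempty. Afterwards either $D$ is finished or $z$ is no longer usable. Repeat until $D$ is finished.

We treat all subcubes but one in this way. As long as two or more remain, we choose next one that holds at most half of the current total reserve. In the last subcube, we give each point $x$ its own segment

$$(\{z\},w\delta_z),\quad(\{x\},0),\quad(\{z\},w\delta_z),$$

charged to any usable $z$.

3. *The reserves suffice.* There are at most $2^s+1/H$ segments of the first kind and $2^{N-s}$ of the second. By (5), all buffers together cost $o(1)$. By (4), the total reserve therefore never falls below $\varepsilon/2-o(1)$. Unusable points hold at most $3u/H=o(1)$ of it, so a usable point always exists.

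When the treatment of a subcube $D$ other than the last begins, the reserve outside $D$ is at least $\varepsilon/4-o(1)$. The treatment costs at most $2^{-s}+o(1)=o(1)$. So a usable point outside $D$ exists throughout.

4. *The necklace.* Concatenate all segments. The sets cover $\mathcal X$, and the functions sum to at most $p$. A buffer has mass $w$, so it cannot lie strictly inside a short range. Hence a short range either consists of two adjacent buffers or lies within one segment.

For two buffers, or within a segment of the second kind, the union has at most two points and is an S-set by Lemma 4. Within a segment of the first kind, the bead masses are unchanged. The beads other than the buffers, if there are any, therefore come from a short range of the necklace on $D$. Their original sets have as union an S-set in $D$, and Lemma 16 allows us to add $z\notin D$. This gives a necklace of width $w$ for $p$. □
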